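# Sharp Limits for Tomek's Consistency Theorem: Extremal Counter-Examples and a Dimension Threshold on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Tomek claimed that the endpoints of the Gabriel edges joining different classes form a training-set consistent subset for the nearest neighbor rule. Toussaint refuted this with a planar configuration. We determine the extent of the failure, for the Gabriel graph and for every β-skeleton with 0 < β ≤ 1 of any fixed order. In dimension at least two we find the exact maximum number of misclassified points. We then show that a large sample from any density, in a fixed dimension at least two, has a labeling under which almost all points are misclassified. Finally, for n uniform points on the d-dimensional sphere we prove a sharp threshold: the worst error rate over all labelings drops from 1 − o(1) to o(1) at d ∼ √(log₂ n) for the Gabriel graph, and at d ∼ ln ln n / ln(1/β) for spherical β-skeletons with β < 1.

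## 1. Introduction

Let D be a set of n distinct feature vectors, each carrying a class label. The *nearest neighbor rule* (NN-rule) gives a new vector the label of the closest member of D [CH67]. To save storage, Hart [Ha68] proposed running the rule on a subset. The subset is *training-set consistent* if it still classifies all of D correctly.

One way to choose a subset is to build a proximity graph on D and keep the endpoints of the edges that join different classes. With the Delaunay graph this preserves the whole decision boundary [TBP84]. Faster algorithms for that subset are given in [Ep21], [Fl22], and size bounds for other consistent subsets in [FM19]. The Gabriel graph [GS69] is a sparser alternative that has been studied experimentally [TBP84], [SPF97]. Tomek [To76] asserted that the subset it produces is always training-set consistent. Toussaint [Tou94] gave a six-point counter-example, and extended it to configurations with error rate arbitrarily close to one.

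That counter-example is the closest earlier result known to us. It leaves open whether a denser graph of the same kind would do better, and whether severe failure requires specially placed points. We answer both questions. Our main result, Theorem 3, shows that for uniform data on a sphere almost total failure is possible up to a sharply defined dimension. Beyond that dimension Tomek's claim holds for all but a vanishing fraction of the points, for all labelings simultaneously.

Some ingredients have precedents. Spirals occur in Eppstein's analysis of the dilation of β-skeletons [Ep02]. Rare configurations are located inside random Gabriel graphs in [BDEK06], [DGM09]. What we call a trap is a local minimum of greedy search; see [Di24] for graphs without such minima, and [PS20], [Lu26] for the degrees that greedy search requires on random spherical data.

## 2. Tomek's Rule and Its Relaxations

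Fix 0 < β ≤ 1 and an integer k ≥ 0, and put α = arcsin β. The *lens* of x, y ∈ R^d consists of the points z ≠ x, y with ∠xzy ≥ π − α. It is swept out by the segment xy and the circular arcs from x to y that make an angle at most α with it. On the unit sphere S^d ⊂ R^{d+1} we use this second description, with arcs lying on the sphere and the shortest geodesic in place of the segment.

A point of the lens *blocks* the pair. It is closer to each of x and y than they are to each other. Two data points are *neighbors* if at most k data points block them. This graph is the β-skeleton [KR85] of order k (compare [SC90], [Ep02]). Decreasing β or increasing k only adds edges.

Let C be the set of data points having a neighbor in another class. For β = 1 and k = 0 the graph is the ordinary Euclidean Gabriel graph, on the sphere as well, and C is Tomek's subset.

For a point set D, let W(D) be the largest number of points of D misclassified by the NN-rule using C, over all labelings with at least two classes. Ties may be broken in any way. Tomek's claim was that W(D) = 0.

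**Theorem 1.** *Let d ≥ 2 and ℓ = ⌊π/(2α)⌋ + 1. The maximum of W(D) over all sets of n ≥ 2 points in R^d is*

$$\max\{0,\ n-1-\ell(k+1)\}.$$

Thus no choice of β and k restores the claim. For Tomek's subset the smallest counter-example has four points, and the worst has n − 3 errors.

**Theorem 2.** *Fix d ≥ 2, and let D_n consist of the first n points of an independent sample from any density on R^d. Then W(D_n)/n → 1 almost surely.*

To let the dimension grow, define

$$d^*(n)=\begin{cases}\sqrt{\log_2 n}&\text{if }\beta=1,\\[2pt] \ln\ln n/\ln(1/\beta)&\text{if }\beta<1.\end{cases}$$

**Theorem 3.** *Fix β, k and 0 < ε < 1. Let D_n consist of n independent uniform points on S^d, where d = d(n) ≥ 2.*

*(a) If d ≤ (1−ε)d\*(n), then W(D_n)/n → 1 in probability. This is achieved with two points in class 2, all others in class 1, and |C| ≤ 2k + 4.*

*(b) If d ≥ (1+ε)d\*(n), then W(D_n)/n → 0 in probability. Indeed, the expected number of points that are misclassified under at least one labeling is o(n).*

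An *enemy* of a data point p is a data point of another class. A data point q ≠ p is a *trap* for p if no neighbor of q is strictly closer to p than q is. Traps do not depend on the labels.

**Lemma 1.** *If p is misclassified, then each nearest enemy q of p is a trap for p.*

*Proof.* A neighbor of q that is closer to p has the class of p. It therefore belongs to C, and it is closer to p than every enemy. ∎

## 3. The Extremal Counter-Example

Put (0,0) in class 2, and put (1,0), (2,1) and (0,6) in class 1. Tomek's subset is {(0,0), (1,0)}, and it misclassifies (0,6). The general construction is a longer spiral of this kind. From now on, "y blocks x" means that y blocks the pair (0,x).

*Proof of Theorem 1.* For the lower bound suppose n > 1 + ℓ(k+1). Choose π/(2ℓ) < φ < α, so that π/2 < ℓφ < π, and put

$$x_i=\lambda^i(\cos i\varphi,\ \sin i\varphi),\qquad 0\le i\le \ell .$$

For small λ > 0, each x_{i+1} is interior to the lens of 0 and x_i. Let the origin be the only point of class 2. Place k + 1 points very near each of x_1, …, x_ℓ, and all remaining points very near x_0. Every neighbor of the origin then lies near x_ℓ. Since x_0·x_ℓ < 0, all points near x_0 are misclassified.

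For the upper bound, choose a misclassified point p whose distance R to a nearest enemy q is least. Every point with an enemy at distance less than R is correctly classified. Take q as origin and let B be the open ball of radius R about p. All data points in B have the class of p, and by Lemma 1 each has at least k + 1 blockers.

Put x_0 = p. Whenever x_i ∈ B, let x_{i+1} be a blocker of x_i in D that is closest to the origin. We claim that x_i ∈ B for 1 ≤ i ≤ ℓ − 1. Let φ < α be the largest angle between consecutive vectors among x_0, …, x_i. The norms decrease, and the law of sines at the step with angle φ gives

$$\frac{|x_i|}{R}\le\frac{\sin(\alpha-\varphi)}{\sin\alpha}\le\frac\pi2\Big(1-\frac\varphi\alpha\Big).$$

The angle between x_i and p is at most iφ ≤ πφ/(2α), so its cosine is at least 1 − φ/α. Hence |x_i|² < 2x_i·p, which proves the claim.

For 0 ≤ i < ℓ, the blockers of x_i have norms in [|x_{i+1}|, |x_i|). These ℓ sets of blockers are therefore disjoint. Each blocker is at distance less than R from both x_i and q, one of which is its enemy. Also, q is at distance less than R from its enemy x_1. So at least ℓ(k+1) + 1 points are correctly classified. ∎

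## 4. Counter-Examples in Random Data

We first show that two special vertices suffice to cause almost total failure. Let a_1, a_2 be points at a small distance η, and put u = (a_2 − a_1)/η. Call a data point q a *pendant of type 1* if

- |q − a_1| ≤ η², and q has at most k + 1 neighbors;
- for each neighbor w, the vector w − q has length at most η² and makes an angle at most 2η with u.

Define type 2 in the same way with a_2 and −u.

**Lemma 2.** *Let class 2 consist of pendants q_1, q_2 of types 1 and 2, and put all other points in class 1. Then |C| ≤ 2k + 4, and every point x assigned to class 1 satisfies*

$$|(x-a_1)\cdot u|\le K\eta\,(1+|x-a_1|),\tag{1}$$

*where K is an absolute constant.*

*Proof.* The set C consists of q_1, q_2 and their neighbors. If x is assigned to class 1, then some neighbor w, say of q_1, is at least as close to x as both q_1 and q_2 are. The unit vectors along w − q_1 and w − q_2 are u + O(η) and −u + O(η). Both bisecting hyperplanes pass within O(η) of a_1. The two half-space inequalities give (1). ∎

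Pendants can be made from spirals. We use the known fact that, for fixed 0 < α′ < π/2, the unit sphere of R^d can be covered by (sin α′)^{−d+o(d)} caps of angular radius α′ as d → ∞ (see [BW03]).

**Lemma 3.** *Fix 0 < α′ < α. There are constants H, γ > 0 and, for each d ≥ 2, a finite set of sites Z ⊂ R^d with the following properties. It contains the unit vector e_1, its members have norms in [1, H/2], and |Z| ≤ (sin α′)^{−d+o(d)}. If the data in B(0,H) consist of the origin and a cluster of k + 1 points within γ of each site, then every neighbor of the origin belongs to the cluster at e_1.*

*Proof.* Put Δ = (α − α′)/2, M = 2/sin Δ, T = ⌈π/α′⌉ and H = M^{T+1}. Suppose the angle between x and y is at most α′ + Δ and |x| ≥ M|y|/2. Then the triangle 0xy has angle at most Δ at x, so y blocks x.

For each center v of the covering, choose unit vectors v_0 = e_1, v_1, …, v_T = v with consecutive angles at most α′. Let Z consist of all the points M^i v_i. If γ is small, the cluster at M^{i−1}v_{i−1} blocks each point of the cluster at M^i v_i. Likewise, each x with |x| ≥ H is blocked by the whole cluster at some M^T v. ∎

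Below we replace the sample by a Poisson process with mean size n. Conditioning that process to have exactly n points recovers the sample, and multiplies any failure probability by at most O(√n).

*Proof of Theorem 2.* Let g be the density and fix a_1 in its support. The support has no isolated points, so it contains points a_2 with η arbitrarily small. By absolute continuity, the probability of the region (1) tends to zero with η, uniformly in u. By Lemma 2 and the strong law of large numbers, it suffices to show, for fixed a_2, that almost surely both types of pendant exist for all large n.

We treat type 1. Rotate Z so that e_1 = u. Fix ξ > 0 smaller than γ/2, η/4 and one third of the least distance in Z ∪ {0}. Move a location x to the origin and magnify the Poisson process by n^{1/d}. Let E_x be the event that there is then exactly one point within ξ of 0, exactly k + 1 within ξ of each site, and no other point in B(0, H+1). If |x − a_1| ≤ η²/2 and n is large, E_x produces a pendant.

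At every Lebesgue point x with g(x) > 0, the probability of E_x tends to a positive limit. Hence, for all large n, it is bounded below by a positive constant on a fixed subset of B(a_1, η²/2) of positive volume. That subset contains Ω(n) locations more than 2(H+1)n^{−1/d} apart, whose events are independent. The probability of having no pendant is therefore e^{−Ω(n)}, also after conditioning. The Borel–Cantelli lemma completes the proof. ∎

On the sphere we use the *stereographic chart* at a point q. It sends the point at angle θ from q, in tangent direction v, to tan(θ/2)v ∈ R^d. The chart preserves circles and angles and straightens geodesics through q. So it maps a lens with endpoint q to the corresponding Euclidean lens. In particular, when β = 1,

$$y\ne x\text{ blocks }x\iff x\cdot y\ge|y|^2.\tag{2}$$

Let V_d be the volume of the unit ball, so that 2/d ≤ V_d/V_{d−1} ≤ 2. In the chart the uniform distribution has density

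$$f(x)=\frac{\kappa\,2^d}{V_d(1+|x|^2)^d},\qquad \frac1{2d+2}\le\kappa=\frac{V_d}{(d+1)V_{d+1}}\le\frac12.\tag{3}$$

The angle θ has density κd sin^{d−1}θ. A cap of angular radius φ ≤ π/2 has probability at most sin^d φ.

*Proof of Theorem 3(a).* Put L = ln n and η = 1/L, and choose a_1, a_2 ∈ S^d at distance η. Since d = O(√L), the region (1) has probability O(ηd) = o(1), and every factor L^{O(d)} is n^{o(1)}. It remains to find a pendant of each type. Again we treat type 1.

Let τ = tan(α/2), define ρ by n(τρ)^d = L³, and put

$$\Lambda=n(2\rho)^d=(2/\tau)^dL^3,\qquad \psi=2\arctan\rho .$$

Then ρ ≤ e^{−Ω(√L)}. We measure *relative volume* with B(0,ρ) as the unit. By (3), a subset of B(0,3ρ) of relative volume v contains between vΛ/(4L) and vΛ points on average.

If |x| ≥ ρ, the lens of 0 and x contains an open ball of diameter τρ inside B(0,ρ). That ball holds at least L²/4 points on average. So, with probability at least 1 − n²e^{−L²/5}, no edge has angular length greater than ψ. We need only control shorter edges.

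**Claim.** *Fix q and a unit vector e_1 in its chart. Add q to a uniform Poisson process with mean size between n/2 and n. With probability at least n^{−1+ε−o(1)}, the point q has at most k + 1 neighbors in B(0,ρ), all within angle arcsin η of e_1.*

Rescale the chart so that ρ becomes 1. Suppose we prescribe N balls inside the unit ball, with fixed radii r_i ≤ L^{−2}, and ask for a point in each. The center of a ball may depend on the points found in earlier balls.

Split the process into N independent processes of equal intensity. For large n, the mean number of points of the i-th process in the i-th ball lies between r_i^dΛ/(8LN) and 1. There is thus exactly one such point with probability at least r_i^d/N. Call these points *planted*. Given them, the remaining points form a Poisson process of no greater intensity. So the probability of finding all planted points, and no other point in a set of relative volume at most 1/Λ determined by them, is at least

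$$e^{-1}\prod_{i=1}^N (r_i^d/N).\tag{4}$$

*Case 1: β < 1, or d is bounded.* If β < 1, take α′ so close to α that |Z| = O(L^{1−ε/2}) in Lemma 3. If d is bounded, then |Z| = O(1) for any fixed α′. Shrink Z by the factor 1/(HL²), and plant k + 1 points within η/(HL²) of each site. Forbid other points in B(0, L^{−2}), which has relative volume L^{−2d} ≤ 1/Λ. Lemma 3 gives the required property. Since d = O(ln L), the bound (4) is exp(−O(Nd ln L)) = n^{−o(1)}.

*Case 2: β = 1 and d is large.* Here a bounded number of points will suffice. Fix an integer J > max(25,k) such that, with m = J(J − k),

$$J^2+2J+4k+4\le(1+\varepsilon)m .$$

By Case 1 we may assume d ≥ J² + 2. Complete e_1 to an orthonormal basis, choose disjoint J-element sets I_1, …, I_J ⊂ {3, …, d}, and put r = 2^{−d/m}L^{−3}. Plant, in this order:

- a cluster of k + 1 points within ηr of each of re_1, r(2e_1 + e_2), 6re_2 and r(−e_1 + 7e_2);
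- a point y_i within ηr of r(2e_1 + e_i), for each i ∈ I_1 ∪ … ∪ I_J;
- a point z_j within r² of −Σ_{i∈I_j} y_i, for each j ≤ J.

Apply (2), with n large. Each of the first three clusters blocks the next, because 2 > 1, 6 > 5 and 42 > 36. The first cluster blocks every y_i, because 2 > 1. The fourth blocks every z_j, because 2J > 50. Among the planted points, only those of the first cluster can therefore be neighbors of q.

Now let x be any other point of the unit ball that has at most k planted blockers. For at least J − k values of j, it is blocked neither by z_j nor by any y_i with i ∈ I_j. For such j,

$$x\cdot y_i\le O(r^2)\quad(i\in I_j),\qquad -\sum_{i\in I_j}x\cdot y_i\le x\cdot z_j+r^2\le O(r^2).$$

Thus |x·y_i| = O(r²) for m indices i. The Gram matrix of the vectors y_i/r has least eigenvalue at least 1/2 for large n. So the projection of x on the span of these m vectors has length at most K′r, with K′ depending only on J. The set of all such x has relative volume at most

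$$2^J(2K'r)^m\,V_{d-m}/V_d\le 2^J(K'rd)^m\le 2^{-d}L^{-3}=1/\Lambda .$$

Forbid other points in this set. The bound (4) is at least

$$r^{\,d(J^2+2J+4k+4)}L^{-O(d)}\ge 2^{-(1+\varepsilon)d^2}n^{-o(1)}\ge n^{-1+\varepsilon-o(1)}.$$

This proves the Claim.

A volume comparison gives n^{1−o(1)} disjoint caps of angular radius 2ψ within distance η² of a_1. In a Poisson process of mean size n, each holds μ points on average, where 2 ≤ Λ/(4L) ≤ μ ≤ 3^dΛ. Mark each point independently with probability 1/μ. With probability n^{−o(1)}, a given cap has exactly one marked point q, and q lies within angle ψ of its center.

Apply the Claim to q and the unmarked points, with e_1 along the projection of u on the tangent space at q. Since |u·q| ≤ η/2 + η² and ψ = o(η²), success makes q a pendant as far as edges of angular length at most ψ are concerned. Success depends only on points in the cap, so different caps are independent. All caps fail with probability at most exp(−n^{ε−o(1)}). This remains negligible after conditioning on n points. ∎

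## 5. Approximate Consistency Above the Threshold

We bound the expected number of traps for a given data point p. Let F(θ) be the conditional probability that a data point q at angle θ from p is a trap for p. By Lemma 1 and Markov's inequality, Theorem 3(b) follows once we prove

$$I=\int_0^\pi n\,d\,\sin^{d-1}\theta\;F(\theta)\,\mathrm d\theta\ \longrightarrow\ 0.\tag{5}$$

Adding edges creates no traps. We may therefore take k = 0, and any bound on F for β = 1 holds for every β.

Work in the chart at q, with p = tan(θ/2)e_1. By the spherical law of cosines, the point with coordinates x is closer to p than q is exactly when

$$x\cdot e_1>|x|^2\cot\theta .\tag{6}$$

We will show that a substantial part of this region is unblocked. The next lemma turns that into a neighbor of q.

**Lemma 4.** *Let y_1, …, y_m be independent with an absolutely continuous distribution ν on R^d. Let A be a Borel set, and let U be the set of points of A blocked by no y_i. For 0 ≤ v ≤ 1, the probability that ν(U) ≥ v while U contains no y_i is at most (1 − v)^m.*

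*Proof.* Use induction on m, the case m = 0 being trivial. Condition on the sample point y of least norm. It is unblocked, so the event requires y ∉ A. Put B = B(0,|y|), a = ν(B) and w = ν(B∖A).

The other points are independent, with ν conditioned on the complement of B. On the event, U∖B has conditional measure at least (v − a + w)/(1 − a). Apply the induction hypothesis to the part of A∖B not blocked by y. The conditional probability is zero if w > 1 − v, and is otherwise at most ((1 − v − w)/(1 − a))^{m−1}.

The law of y is m(1 − a)^{m−1}ν(dy). The map y ↦ w carries the restriction of ν to the complement of A onto Lebesgue measure on [0, 1 − ν(A)]. So the total probability is at most

$$\int_0^{1-v}m(1-v-w)^{m-1}\,\mathrm dw=(1-v)^m. \qquad ∎$$

From now on ν has the density (3), and b = n^{1/d}.

**Lemma 5.** *Let β = 1, fix 0 < δ ≤ 0.01, and let d be sufficiently large in terms of δ. Suppose 0 < s ≤ 4/5 and bs ≤ 1 − δ. Put ρ = s/√(1−s²) and t = ρ² max(cot θ, 0). Suppose also that t < ρ, that t + ρ/d < tan(θ/2), and that*

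$$h:=2bs\sqrt{(1-s^2)(1-t^2/\rho^2)}\ \ge\ 1.02 .$$

*Then*

$$F(\theta)\le\big((1+\delta)bt\big)^d+h^{-(1-2\delta)d^2}.\tag{7}$$

*Proof.* The hypotheses give h ≤ 2, bρ ≤ 2, b ≥ 1.02 and 1 − t²/ρ² ≥ 1/4. Define ω > 0 by

$$\omega^2=\rho^2-(t+\rho/d)^2\ge(\rho^2-t^2)(1-12/d).$$

Let Q be the cylinder centered at the origin with axis e_1, half-height ρ/d and radius ω. Then te_1 + Q lies in the closed ball of radius ρ about the origin. The volume of Q is at least V_dω^d/d, so (3) gives

$$n\cdot\min_{|x|\le\rho}f(x)\cdot\operatorname{vol}Q\ \ge\ c_0h^d/d^2\tag{8}$$

for an absolute constant c_0 > 0. Let A = {te_1 + z : z ∈ Q, z·e_1 > 0}. Every point of A satisfies (6). None is blocked by p, by (2) and t + ρ/d < |p|. Let U be the part of A not blocked by the other n − 2 data points. We bound ν(U) from below in three steps.

*Step 1: a small ball is empty.* Let B_0 be the ball whose diameter joins 0 to (1+δ)te_1. By (3), it contains one of the n − 2 points with probability at most ((1+δ)bt)^d. With c = δ/2, every y ∉ B_0 satisfies

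$$|y|^2-t\,e_1\cdot y\ge c|y|^2.\tag{9}$$

Call y *near* if |y| ≤ ρd^{−1/3}, and *far* otherwise.

*Step 2: far points block little.* For far y ∉ B_0, let σ(y) be the fraction of the volume of te_1 + Q that y blocks. Put σ(y) = 0 for all other y.

If such a far point blocks te_1 + z, then (9) gives z·y/|y| ≥ cρd^{−1/3}. The axial component of z contributes at most ρ/d to this. The part of a ball of radius ω lying beyond a hyperplane at distance a from its center fits in a ball of radius √(ω² − a²). Hence

$$\sigma(y)\le(1-c^2d^{-2/3}/4)^{(d-1)/2}\le d^{-3}.$$

For |x| ≤ ρ, the lens of 0 and x is a cap of angular radius at most arcsin s. Summing over the n − 2 points, we get EΣσ(y) ≤ ns^d ≤ (1−δ)^d. Since e^x ≤ 1 + 2x on [0,1],

$$\mathbb E\exp\Big(d^3\sum\sigma(y)\Big)\le\exp\big(2d^3(1-\delta)^d\big)\le2 .$$

So Σσ(y) ≤ 1/4, except with probability at most 2e^{−d³/4}.

*Step 3: near points leave enough room.* Let Π be the product of c|y|/ρ over the near points among the n − 2. Independence and (3) give

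$$\ln\mathbb E\,\Pi^{-(1-\delta)d}\le n\int_{|y|\le\rho d^{-1/3}}\Big(\frac{\rho}{c|y|}\Big)^{(1-\delta)d}f(y)\,\mathrm dy\le\frac1\delta\Big(\frac4c\Big)^d d^{-\delta d/3}\le\ln2 .$$

So Π ≥ d⁶h^{−d}, except with probability at most 2(d⁶h^{−d})^{(1−δ)d}.

Suppose none of the three exceptional events occurs. Consider the z ∈ Q such that (te_1 ± z)·y < |y|² for both signs and all far data points y. They form a centrally symmetric convex set with at least half the volume of Q. Intersect this set successively with the slabs |z·y| < c|y|², one for each near point.

By Brunn's theorem, the parallel sections of a centrally symmetric convex body do not grow as they move away from the center. Our sets lie within distance ρ of the origin, so each slab retains at least the fraction c|y|/ρ of the volume. For every z that remains, te_1 + z is unblocked by (9). By symmetry, half of the remaining volume has z·e_1 > 0. Therefore vol U ≥ Π·vol Q/4, and (8) gives (n−2)ν(U) ≥ d³.

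If q is a trap, then U contains no data point. By Lemma 4,

$$F(\theta)\le((1+\delta)bt)^d+2e^{-d^3/4}+2(d^6h^{-d})^{(1-\delta)d}+e^{-d^3}.$$

As 1.02 ≤ h ≤ 2, this implies (7) for large d. ∎

*Proof of Theorem 3(b).* Here d → ∞. We fix δ ≤ 0.01, small in terms of ε and β as specified below.

A trap for p is not a neighbor of p, so F(θ) ≤ n sin^d(θ/2). For θ_1 ≤ π/2, the interval [0, θ_1] therefore contributes to (5) at most

$$2d\,\big(b^2\sin\theta_1\sin(\theta_1/2)\big)^d.\tag{10}$$

We distinguish three ranges of b.

*Range b ≤ 1.1.* Since sin θ sin(θ/2) < 0.77 for all θ, we have I ≤ πd·1.21^d·0.77^{d−1} → 0.

*Range 1.1 < b < 1.3.* Take cos θ_1 = 1/3, so that (10) is at most 2d·0.93^d. For θ > θ_1 use Lemma 5 with s = 1/√2. Its hypotheses hold because ρ = 1, t ≤ 1/√8, tan(θ/2) ≥ 1/√2 and h ≥ 1.1√(7/8) > 1.02. The contribution is at most

$$\pi d\,\big(0.61^d+1.3^d\cdot1.02^{-d^2/2}\big)\to0 .$$

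*Range b ≥ 1.3.* Take s = (1−δ)/b, so that s² < 0.6, and define θ_1 by 1 − cos θ_1 = (1+δ)s². Then s < θ_1 < π/2. Since sin θ sin(θ/2) ≤ 1 − cos θ, the bound (10) is at most 2d(1−δ)^d.

For θ > θ_1 we have cos θ ≤ 1 − s². This gives

$$t\sin\theta\le s^2,\qquad 1-\frac{t^2}{\rho^2}\ge\frac1{2-s^2},\qquad h\ge1.98\sqrt{\frac{1-s^2}{2-s^2}}>1.02 .$$

Also (1+δ)t ≤ (1 − cos θ)/sin θ = tan(θ/2), and tan(θ/2) ≥ s/√2 > ρ/3. So t + ρ/d < tan(θ/2) for large d, and Lemma 5 applies. The first term of (7) adds at most d(1−δ)^d/sin θ to the integrand, and adds nothing when θ ≥ π/2.

Put θ_2 = min(π, d²/b). Then θ_2/θ_1 ≤ 2d² and nθ_2^d ≤ d^{2d}. The interval [θ_1, θ_2] thus contributes at most

$$O\big(d\ln d\,(1-\delta)^d\big)+d^{2d}\,1.02^{-d^2/2}\to0 .$$

So far we have used only that d → ∞. It remains to treat θ > θ_2, which occurs only if b > d²/π. This is where the two thresholds arise.

*Suppose β = 1.* Choose δ so that (1−2δ)(1+ε) > 1. We have s = O(d^{−2}) and t/ρ ≤ ρ/θ ≤ 2/d². Hence h = 2(1−δ) − o(1) ≥ 2^{1−2δ}. The hypothesis gives n ≤ 2^{d²/(1+ε)²}, and in particular ln b ≤ d. The remaining contribution is at most

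$$O\big(d^2(1-\delta)^d\big)+\pi d\,n\,2^{-(1-2\delta)^2d^2}\to0 .$$

*Suppose β < 1.* We bound F directly. Now put

$$\rho=\frac{1-\delta}{2\beta b},\qquad t=\rho^2\max(\cot\theta,0),\qquad N=n(2\rho)^d=\Big(\frac{1-\delta}{\beta}\Big)^d .$$

The hypothesis says that ln n ≤ β^{−d/(1+ε)}. For small δ we therefore have N ≥ λ^d ln n with a constant λ > 1.

Both ρ and t/ρ are O(d^{−2}). So the set A = {x : |x| < ρ, x·e_1 > t} fills the fraction 1/2 − O(1/d) of B(0,ρ). Its points satisfy (6), and p blocks none of them since |p| ≥ d²/(2b) > ρ.

By (3) and the Chernoff bound, B(0,ρ) contains at most 3N of the other data points, except with probability at most e^{−N}. Only these can block points of A. Each blocks a subset of a cone of half-angle α, hence at most the fraction β^{d−1} of the ball. Since 3Nβ^{d−1} → 0, the unblocked part U of A then fills at least a third of the ball. By (3), (n−2)ν(U) ≥ N/(7d) for large d.

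Lemma 4 gives F(θ) ≤ 2e^{−N/(7d)}. The remaining contribution is at most 2πnd·e^{−N/(7d)}, which tends to zero. This proves (5). ∎

## 6. Concluding Remarks

The two thresholds reflect different geometry. In the Gabriel graph a point very close to q blocks nearly a half-space. A bounded number of such points can shield q, with probability about 2^{−d²}. When β < 1 a point blocks only a cone, and about β^{−d} points are needed. Narrowing the lens by any fixed amount thus lowers the threshold from order √(log n) to order log log n, whereas tolerating any fixed number of blockers leaves it unchanged.

The labelings in Theorems 2 and 3(a) are chosen after the points have been seen, so these theorems measure sensitivity to the labels and not the risk under a fixed joint distribution. Theorem 3(b) guarantees o(n) errors, not exact consistency. We have not located the dimension at which W(D_n) becomes zero, and we have proved the sharp threshold only for the uniform distribution on the sphere.
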